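# Sub-pixel estimation of regular medial axes: the role of the codimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S\subset[0,1]^d$ satisfy a two-sided rolling ball condition and have a $K$-regular medial axis, with $K<1$. We ask how accurately this axis can be recovered from a binary image with $n$ pixels, each recording whether its center lies in $S$. Aaron announced the rate $n^{-2/d}$. We show that the best uniform rate is $n^{-1/d}$. The announced rate is nevertheless attainable when the axis has codimension at least $q\ge5$, and it is then optimal if $q<d$. In codimension at least four it is attainable up to a factor $n^\varepsilon$. In codimension two it is not attainable, but $n^{-3/(2d)}$ is, and any improvement of this bound would improve the Bambah–Chowla bound on gaps between sums of two squares. The main tool is a theorem on integer points near spheres of lower dimension in arbitrary position.

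**Keywords:** Geometric Inference, Skeleton, Digitization, Lattice Points.

## 1 Introduction

The medial axis $\mathcal M(S)$ of a compact set $S\subset\mathbb R^d$, which goes back to Blum [6], consists of the centers of the maximal open balls contained in $S$. It is unstable under perturbations of $S$, so one either estimates a filtered version of it (see [7], [13]) or restricts the class of shapes. Aaron [1], [2] followed the second route. She assumed that balls roll on both sides of $\partial S$ and that the radius of the maximal balls is $K$-Lipschitz for some $K<1$.

Section 3.2 of [1] considers images with $n$ pixels of side $c=n^{-1/d}$ and announces an error $O(n^{-2/d})$, the square of the pixel size. This does not follow from the general theorem of [1], whose bound is linear in the distance from the data points to $\partial S$. Indeed, no method that uses only a Hausdorff approximation of $S$ at precision $c$ can do better than order $c$. Sub-pixel accuracy is known for averaged quantities such as moments [12], but here it is required at every point of the axis.

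We show that the attainable accuracy depends on the codimension of the axis. Let $e_q(n)$ be the largest Hausdorff distance between the axes of two regular sets that contain the same pixel centers and whose axes have codimension at least $q$. Up to a factor 2, this is the minimax error on that class. We prove the following bounds, up to constants. The lower bounds in the last three rows require $q<d$.

| $q$ | lower bound on $e_q(n)$ | upper bound on $e_q(n)$ |
|---|---|---|
| $1$ (all regular sets) | $n^{-1/d}$ | $n^{-1/d}$ |
| $2$ | $n^{-2/d}\ln n$ | $n^{-3/(2d)}$ |
| $3$ | $n^{-2/d}$ | $n^{-3/(2d)}$ |
| $4$ | $n^{-2/d}$ | $n^{-2/d+\varepsilon}$ |
| $\ge5$ | $n^{-2/d}$ | $n^{-2/d}$ |

For instance, the center curve of a regular tube in $\mathbb R^3$, with unknown and varying radius, is determined to within $O(c^{3/2})$. The axis need not be a manifold, and nothing is assumed about its position relative to the grid. One estimator attains all the upper bounds without knowing $q$, although we give no efficient algorithm for it. The exact order for $q=2,3,4$ remains open.

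The upper bounds have two ingredients. The first is that, in codimension $q$, every maximal ball touches $\partial S$ along round $(q-1)$-dimensional caps of fixed size. For definable sets, Białożyt [5] related the dimension of the axis to that of the contact sets. Like him, we use a blow-up argument.

The second is that there are integer points very close to any large cap. The closest earlier results are those of Bentkus and Götze [4] and Götze [9] on lattice points in ellipsoids, in dimensions at least 9 and 5 respectively. Here the points must also stay near a $q$-dimensional flat that may be irrational, so they form a cut-and-project set rather than a lattice. Quadratic forms on such sets were studied in [16], where the question is the density of their values. We borrow from [4] and [9] the idea of comparing two frequencies at which an exponential sum is large, and apply it at many scales at once.

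Section 2 contains the hypotheses and these two deterministic theorems. Section 3 derives the rates and the lower bounds, including lower bounds for the two random pixelizations of [1].

## 2 Shape hypotheses and main results

Fix $d\ge2$, $0\le K<1$ and $0<r_0\le1/12$. Balls $B(x,r)$ are open, $\mathbb S$ is the unit sphere and $d_h$ is the Hausdorff distance. Constants implied by $\lesssim$ and $O(\cdot)$ may depend on $d,K,r_0$ and on the parameters $t,\varepsilon$ below.

**Definition 1.** A nonempty compact set $S\subset[0,1]^d$ is *regular* if:

1. every point of $\partial S$ lies on the boundary of a ball of radius $r_0$ contained in $S$, and of one contained in $S^c$;
2. the radius $r(x)$ of the maximal ball centered at $x$ is $K$-Lipschitz on $\mathcal M(S)$.

**Definition 2.** For $1\le q\le d$, $\mathcal S_q$ is the class of regular sets whose medial axis has zero $(d-q+1)$-dimensional Hausdorff measure. It contains all regular sets with $\dim_H\mathcal M(S)\le d-q$.

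**Definition 3.** For $0<t<1$, a *$(q,t)$-cap* is a set $\Omega=A\cap\mathbb S\cap\bar B(u,t)$, where $A$ is a $q$-dimensional affine subspace meeting $\bar B(0,K)$ and $u\in A\cap\mathbb S$. We call $u$ its center.

Let $S$ be regular and let $\rho$ be the signed distance to $\partial S$, positive in $S$. It is 1-Lipschitz, and $\rho=r\ge r_0$ on $\mathcal M(S)$. We have

$$\rho(z)=\max_{x\in\mathcal M(S)}\big(r(x)-|z-x|\big)\qquad(z\in\mathbb R^d).\tag{1}$$

For $z$ interior to $S$, the maximum is attained by a maximal ball containing $B(z,\rho(z))$. For other $z$, it is attained by a maximal ball containing the inner rolling ball at a boundary point nearest to $z$. By (1) and $K$-regularity,

$$\rho(z)\le\rho(x)+K|z-x|\qquad(x\in\mathcal M(S),\ z\in\mathbb R^d).\tag{2}$$

The axis is compact: if $z$ is in its closure and $x$ attains (1), then $|z-x|=\rho(x)-\rho(z)\le K|z-x|$, so $z=x$. Formula (1) also shows that an interior point outside the axis has a unique nearest boundary point.

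For $x\in\mathcal M(S)$, put $\Gamma(x)=\{u\in\mathbb S:x+r(x)u\in\partial S\}$. For compact $\Gamma\subset\mathbb S$, write

$$f_\Gamma(v)=\max_{u\in\Gamma}u\cdot v,\qquad \Gamma_v=\{u\in\Gamma:u\cdot v=f_\Gamma(v)\}.$$

The directional derivative of $-\rho$ at $x$ is $f_{\Gamma(x)}$. By (2), $f_{\Gamma(x)}(v)\ge-K|v|$, so $\operatorname{conv}\Gamma(x)$ meets $\bar B(0,K)$. In particular $\rho$ is not differentiable on the axis. By Rademacher's theorem, $\mathcal S_1$ therefore contains all regular sets.

### 2.1 Two regular sets differ along a cap

**Lemma 1.** *Let $q\ge2$, $S\in\mathcal S_q$, $x\in\mathcal M(S)$, $u\in\Gamma(x)$ and $0<t<1$. Then $\Gamma(x)$ contains a $(q,t)$-cap whose center is within $2dt$ of $u$.*

*Proof.* Let $\mathcal L$ be the family of compact sets $\Lambda\subset\mathbb S$ such that $\operatorname{conv}\Lambda$ meets $\bar B(0,K)$, and such that $\Lambda$ and $\operatorname{conv}\Lambda$ have the same orthogonal projection on every $(q-1)$-dimensional subspace. This family is closed under Hausdorff limits. Its members have affine dimension at least $q$. Otherwise some such projection would be injective on the affine hull of $\Lambda$, so $\Lambda$ would be convex and would contain a point of norm at most $K$.

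*Step 1: $\Gamma(x)\in\mathcal L$ for every $x\in\mathcal M(S)$.* Let $\dim V=q-1$ and $p\in\operatorname{conv}\Gamma(x)$. The projection of the axis on $V^\perp$ is Lebesgue-null, so there are $x_j\to x$ such that $x_j+V$ misses the axis. The function

$$F(z)=\tfrac12\big(|z|^2-d(z,S^c)^2\big)=\sup_{y\notin S}\big(z\cdot y-|y|^2/2\big)$$

is convex. Its subdifferential at $z$ is the convex hull of the points of $\overline{S^c}$ nearest to $z$. Hence the strongly convex function $F(z)-(x+r(x)p)\cdot z+|z-x|^2$ is minimal at $x$, and its minimizer $z_j$ on $x_j+V$ tends to $x$.

For large $j$, the point $z_j$ has a unique nearest boundary point $y_j$, and

$$y_j-x-r(x)p+2(z_j-x)\in V^\perp.$$

A limit point of $(y_j)$ gives an element of $\Gamma(x)$ with the same projection on $V$ as $p$.

*Step 2: blow-up.* Call a compact set $\Gamma\subset\mathbb S$ *admissible* if it contains a member of $\mathcal L$ and, for every $p\in\mathbb R^d$, there is $v$ such that

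$$f_\Gamma(p)=f_\Gamma(v)+|p-v|\quad\text{and}\quad\Gamma_v\text{ contains a member of }\mathcal L.\tag{3}$$

We show that $\Gamma(x)$ is admissible. As $s\downarrow0$, the functions $f_s(v)=(\rho(x)-\rho(x+sv))/s$ converge locally uniformly to $f_{\Gamma(x)}$. By (1), there is $v_s$ with $x+sv_s\in\mathcal M(S)$ and $f_s(p)=f_s(v_s)+|p-v_s|$. Since $f_s(p)\le|p|$ and $f_s(v_s)\ge-K|v_s|$, we have $|v_s|\le2|p|/(1-K)$.

Along a subsequence, $v_s\to v$ and $\Gamma(x+sv_s)\to\Lambda\in\mathcal L$, with $\Lambda\subset\Gamma(x)$. If $y_s$ and $y$ are boundary points nearest to $x+sv_s$ and to $x$, then $(y_s-y)\cdot v_s\ge0$. In the limit this gives $\Lambda\subset\Gamma(x)_v$, which proves (3).

Next, if $\Gamma$ is admissible and $\Gamma_w$ contains a member of $\mathcal L$, then $\Gamma_w$ is admissible. The proof is the same, with $f_s(v)=(f_\Gamma(w+sv)-f_\Gamma(w))/s$. These functions converge to $f_{\Gamma_w}$ and satisfy $f_s(v)\ge f_{\Gamma_w}(v)\ge-K|v|$. Property (3) replaces (1), and $\Lambda$ is a limit of members of $\mathcal L$ contained in $\Gamma_{w+sv_s}$. Finally $(y_s-y)\cdot v_s\ge0$ for $y_s\in\Gamma_{w+sv_s}$ and $y\in\Gamma_w$.

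*Step 3: descent.* Let $\Gamma$ be admissible, with affine hull $A$, and let $u\in\Gamma$. Then $\dim A\ge q$ and $A$ meets $\bar B(0,K)$. If $A\cap\mathbb S\cap\bar B(u,t)\subset\Gamma$, then $\Gamma$ contains a $(q,t)$-cap centered at $u$.

Otherwise choose $p\notin\Gamma$ in this set, and a point $u'\in\Gamma$ nearest to $p$. Then $|u'-u|\le2t$. With $v$ as in (3),

$$u'\cdot p=f_\Gamma(v)+|p-v|\ge u'\cdot v+|p-v|.$$

This forces $u'\in\Gamma_v$ and $v=p-\lambda u'$ with $\lambda\ge0$. As $(p-u')\cdot v=(1+\lambda)(1-p\cdot u')>0$, the point $p$ is outside the affine hull of $\Gamma_v$. Thus $\Gamma_v$ is admissible and has smaller affine dimension, and we continue with $(\Gamma_v,u')$. Starting from $(\Gamma(x),u)$, the process stops within $d$ steps. ∎

**Theorem 1.** *Let $S_1,S_2\in\mathcal S_q$ have signed distances $\rho_1,\rho_2$. Put $\delta=\sup|\rho_1-\rho_2|$ and $t=(1-K)/(8d+8)$, and suppose $\delta>0$.*

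*(a) We have $d_h(\mathcal M(S_1),\mathcal M(S_2))\le2\delta/(1-K)$.*

*(b) The symmetric difference $S_1\triangle S_2$ contains a ball of diameter $\min(\delta,2r_0)$.*

*(c) If $q\ge2$ and $\delta<\min(r_0,t^2)$, there are $x\in\mathbb R^d$, $R\in[r_0,1]$ and a $(q,t)$-cap $\Omega$ such that $S_1\triangle S_2$ contains every $z$ with*

$$\big||z-x|-R\big|\le\delta/16\quad\text{and}\quad d(z,x+R\Omega)\le r_0^2\sqrt\delta/2.$$

*Proof.* (a) For $x_1\in\mathcal M(S_1)$, choose by (1) a point $x_2\in\mathcal M(S_2)$ with $\rho_2(x_2)-\rho_2(x_1)=|x_1-x_2|=:\lambda$. By (2), $\lambda\le K\lambda+2\delta$. The claim follows by symmetry.

(b) We may assume $\delta=\sup(\rho_1-\rho_2)$. By (1) and compactness, this supremum is attained at some $x_1\in\mathcal M(S_1)$. Take $x_2$ as above and put $r_i=\rho_i(x_i)$, so that $r_2-\lambda=r_1-\delta$.

If $\rho_2(x_1)\le-r_0$, then $B(x_1,r_0)\subset S_1\setminus S_2$. Otherwise let $B(p,r_0)$ be the outer rolling ball at a point of $\partial S_2$ nearest to $x_1$. Then $|p-x_1|\le r_0+r_1-\delta$, so $B(p,r_0)\cap B(x_1,r_1)$ contains the required ball.

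(c) Now $x_1$ is interior to $S_2$, and $x_1=x_2+\lambda u$ for some contact direction $u$ of $S_2$ at $x_2$. Take the cap $\Omega$ given by Lemma 1, and put $x=x_2$ and $R=r_2+3\delta/16$.

A point $z$ as in the statement has the form $x_2+(r_2+a)w'$, where $\delta/8\le a\le\delta/4$, $w'\in\mathbb S$, and $|w'-w|\le r_0\sqrt\delta$ for some $w\in\Omega$. In particular $|w'-u|\le(2d+2)t=(1-K)/4$. Therefore

$$|z-x_1|\le r_2+a-\lambda+\lambda|w'-u|\le r_1-\delta/4,$$

and $z\in S_1$. The point $p=x_2+(r_2+r_0)w$ is the center of an outer rolling ball of $S_2$, and

$$|z-p|^2=(r_0-a)^2+(r_2+a)(r_2+r_0)|w-w'|^2\le r_0^2-r_0\delta/8+r_0^2\delta<r_0^2.$$

Hence $z\notin S_2$. ∎

### 2.2 Integer points near a cap

For $0<\varepsilon<1/2$, put

$$g_2(R)=g_3(R)=R^{1/2},\qquad g_4(R)=R^\varepsilon,\qquad g_q(R)=1\quad(q\ge5).$$

**Theorem 2.** *Let $2\le q\le d$ and $0<t<1$. There is $C=C(d,K,t,\varepsilon)$ such that, for every $R\ge C$, every $x\in\mathbb R^d$ and every $(q,t)$-cap $\Omega$, some $z\in\mathbb Z^d$ satisfies*

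$$\big||z-x|-R\big|\le Cg_q(R)/R\quad\text{and}\quad d(z,x+R\Omega)\le C\sqrt{g_q(R)}.$$

Write $\Omega=A\cap\mathbb S\cap\bar B(u,t)$. The sphere $A\cap\mathbb S$ has a center $o$ with $|o|\le K$ and a radius $\kappa\ge\sqrt{1-K^2}$. In both proofs $R$ is large.

*Proof for $q=2,3$.* A $(3,t)$-cap contains a $(2,t)$-cap, so assume $q=2$. Then $\Omega$ contains an arc $w(\phi)=o+\kappa(e\cos\phi+e'\sin\phi)$, $\phi\in I=[-t,t]$, with $e,e'$ orthonormal. We use two known results.

- **Flatness theorem** [10]. A convex body disjoint from $\mathbb Z^d$ has width at most $C_d$ with respect to some nonzero integer linear form.
- **Non-divergence** [11, Theorem 5.2]. A function $f$ is *$(C,\beta)$-good* if $|\{\phi\in J:|f(\phi)|<s\sup_J|f|\}|\le Cs^\beta|J|$ for all intervals $J$ and all $s>0$. Let $U_\phi\in GL_d(\mathbb R)$. Suppose that, for every nonzero primitive subgroup $\Delta\subset\mathbb Z^d$, the covolume of $U_\phi\Delta$ is $(C,\beta)$-good and has supremum at least 1 on $I$. Then the proportion of $\phi\in I$ for which $U_\phi\mathbb Z^d$ has a nonzero vector shorter than $s$ is $O_{d,C,\beta}(s^\beta)$.

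Put $G=C_1\sqrt R$, with $C_1$ a large constant. Let $U_\phi$ multiply $w(\phi)$ by $\eta G/R$ and its orthogonal complement by $\eta\sqrt G$. Let $\Delta$ have rank $j$ and covolume $H\ge1$, and let $P,P'$ be the projections on its span and on the orthogonal complement. The squared covolume of $U_\phi\Delta$ is

$$H^2\eta^{2j}G^{j-1}\big((G/R)^2|Pw(\phi)|^2+G|P'w(\phi)|^2\big).\tag{4}$$

This is a trigonometric polynomial of degree at most 2. Such polynomials, and hence their square roots, are good with absolute constants by the Turán–Nazarov inequality [14].

Suppose first that (4) has supremum at least 1 on $I$ for every $\Delta$. Then, for some $\phi\in I$, all nonzero vectors of $U_\phi\mathbb Z^d$ are longer than a constant depending only on $d$. For a small enough $\eta=\eta(d)$, the flatness theorem gives an integer point in the ellipsoid $x+Rw(\phi)+\eta^{-1}U_\phi\bar B(0,1)$. This point has the required properties.

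Otherwise some $\Delta$ satisfies, with constants independent of $C_1$,

$$HG^{(j+1)/2}\lesssim R,\qquad HG^{j/2}\sup_I|P'w|\lesssim1.$$

The first inequality excludes $j\ge3$ once $C_1$ is large. The second excludes $j=1$, since the arc cannot stay within $o(1)$ of a line. Thus $j=2$, and

$$H\lesssim R^{1/4},\qquad |P'w|+|P'\dot w|\lesssim\frac1{H\sqrt R}\quad\text{on }I.\tag{5}$$

The bound on the derivative holds because $P'w$ is a trigonometric polynomial of degree one.

We now use the argument of Bambah and Chowla [3] in the plane spanned by $\Delta$. The group $P\mathbb Z^d$ is $\sqrt d$-dense in this plane, and the direction of $Pw(\phi)$ turns at speed $\kappa+o(1)$. So there are $|\phi_0|\le t/2$ and $v\in P\mathbb Z^d$, with $1\le|v|\lesssim1$, such that $v$ is orthogonal to $w_0=w(\phi_0)$.

Put $R_0=R|Pw_0|$ and choose $p_0\in P\mathbb Z^d$ within $\sqrt d$ of $Px+(R_0-2\sqrt d)Pw_0/|Pw_0|$. Then $0<R_0^2-|p_0-Px|^2\lesssim R$ and $|v\cdot(p_0-Px)|\lesssim1$. The first integer $k\ge1$ with $|p_0+kv-Px|\ge R_0$ is therefore $O(\sqrt R)$, and

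$$|p_0+kv-Px|^2=R_0^2+O(\sqrt R).$$

The lattice $\Delta^\perp\cap\mathbb Z^d$ has covolume $H$ and no nonzero vector shorter than 1. By Minkowski's second theorem, its covering radius is $O(H)$. Hence there is $z\in\mathbb Z^d$ with $Pz=p_0+kv$ and $P'(z-x)=RP'w_0+O(H)$. By (5),

$$|z-x|^2=R^2+O\big(\sqrt R+HR|P'w_0|+H^2\big)=R^2+O(\sqrt R).$$

Finally, $P(z-x)$ has the direction of $Pw(\phi)$ for some $\phi=\phi_0+O(R^{-1/2})$. Both $P(z-x)$ and $RPw(\phi)$ have length $R+O(1)$, and $R|P'w(\phi)-P'w_0|=O(1)$ by (5). Thus $|z-x-Rw(\phi)|\lesssim H\lesssim R^{1/4}$. ∎

*Proof for $q\ge4$.* Now let $P,P'$ be the projections on the direction space $E$ of $A$ and on $E^\perp$. Fix a smooth even function $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to 1 on $[-\frac12,\frac12]$. Put $y=x+Ru$, $L=tR/2$, $W=\sqrt d$ and

$$\omega(z)=\chi\Big(\frac{|P(z-y)|}L\Big)\chi\Big(\frac{|P'(z-y)|}W\Big),\qquad Q(z)=\frac{|z-x|^2-R^2}2,$$

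$$\Theta(\alpha)=\sum_{z\in\mathbb Z^d}\omega(z)e^{2\pi i\alpha Q(z)}.$$

Let $G$ be a large constant if $q\ge5$, and let $G=R^\varepsilon$ if $q=4$. It suffices to find $z\in\mathbb Z^d$ with $\omega(z)>0$ and $|Q(z)|\lesssim G$. Indeed, such a point has $P'(z-x)=Ro+O(1)$, hence $|P(z-x)|=R\kappa+O(1)$. Since $|z-y|\le L+W$, it lies within $O(1)$ of $x+R\Omega$.

We will repeatedly use the following count: a set of integer points within $O(1)$ of a translate of $E$, whose projection on $E$ has diameter $s$, has $O((1+s)^q)$ elements. In particular $|\Theta|\lesssim L^q$.

*Step 1: differencing.* Put $\|\eta\|_*=L|P\eta|+|P'\eta|$ and

$$Z=\{h\in\mathbb Z^d:|Ph|\le2L,\ |P'h|\le2W\}.$$

The Fourier transform of $\omega(\cdot+h)\omega(\cdot)$ at $\eta$ is $O(L^q(1+\|\eta\|_*)^{-d-1})$. Also $Q(z+h)-Q(z)-h\cdot z$ does not depend on $z$. Poisson summation therefore gives

$$|\Theta(\alpha)|^2\lesssim L^q\sum_{h\in Z}\sum_{\xi\in\mathbb Z^d}(1+\|\alpha h-\xi\|_*)^{-d-1}.$$

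Let $\sigma<1/2$ be a constant to be fixed in Step 2. Partition $\mathbb R^d$ into boxes of $\|\cdot\|_*$-diameter $\sigma$ that are cubes in the coordinates $(LP\eta,P'\eta)$. Choose a box containing $\alpha h-\xi$ for the largest number $N(\alpha)\ge1$ of pairs $(h,\xi)\in Z\times\mathbb Z^d$. Each $h$ occurs in at most one of these pairs. Let $Y_\alpha$ be the set of those that occur, so that $\#Y_\alpha=N(\alpha)$. Summing over the boxes,

$$|\Theta(\alpha)|^2\le C_\sigma L^qN(\alpha).\tag{6}$$

Every $h\in Y_\alpha-Y_\alpha$ satisfies $\alpha h=\xi+\eta$ with $\xi\in\mathbb Z^d$ and $\|\eta\|_*\le\sigma$. If $|\alpha h|\le1/2$ then $\xi=0$, so

$$|\alpha h|\le1/2\ \Longrightarrow\ |Ph|\le\frac{\sigma}{|\alpha|L}.\tag{7}$$

If also $h'\in Y_{\alpha'}-Y_{\alpha'}$, then $(\alpha-\alpha')h\cdot h'=(\xi+\eta)\cdot h'-h\cdot(\xi'+\eta')$. Hence

$$d\big((\alpha-\alpha')\,h\cdot h',\mathbb Z\big)\le8W\sigma.\tag{8}$$

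For $0<|\alpha|\le1/L$, split $Z$ into $O(1)$ parts of diameter at most $L/2$. By (7), $N(\alpha)\lesssim(|\alpha|L)^{-q}$, so

$$|\Theta(\alpha)|\lesssim|\alpha|^{-q/2}\qquad(0<|\alpha|\le1/L).\tag{9}$$

*Step 2: large values are rare.* Put $\theta=1/4$ if $q\ge5$ and $\theta=\varepsilon/2$ if $q=4$. We claim that, for a suitable $\sigma$, all large $G$ and all $\mu\ge1$, the set

$$\mathcal A_\mu=\{\alpha\in[1/L,1/G]:N(\alpha)\ge(L/\mu)^q\}$$

has measure

$$|\mathcal A_\mu|\lesssim(\mu/\sqrt G)^{2+\theta}L^{-2}.\tag{10}$$

Neither $\sigma$ nor the implied constant depends on $G$.

Let $b$ be a large integer, depending only on $q$ and $\theta$, and put $\sigma=1/(128qWb^4)$. Put $\ell_j=b^j\sqrt G$ and let $J$ be the first index with $\ell_J>4L$. Enclose $PZ$ in a cube of $E$ of side $\ell_J$, and subdivide it $b$-adically into cubes of side $\ell_j$, $0\le j\le J$, said to be of level $j$.

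Fix $\alpha\in\mathcal A_\mu$. For $1\le j\le J$, let $n_j$ be the largest number of cubes of level $j-1$ that meet $PY_\alpha$ inside a single cube of level $j$. If $\sqrt{qG}+4W\le G/2$, then (7) shows that only $O(1)$ points of $Y_\alpha$ project into each cube of level 0. Hence $N(\alpha)\lesssim\prod n_j$, and

$$\prod_{j=1}^J\frac{b^q}{n_j}\le\nu^q,\qquad\text{where }\nu=C_db\mu/\sqrt G.$$

In particular $\nu\ge1$. Call level $j$ *poor* if $n_j\le2^q$, and *full* if $n_j\ge b^{q-1/2}$. At most $\ln\nu/\ln(b/2)$ levels are poor, and at most $k=\lfloor2q\ln\nu/\ln b\rfloor$ are not full. Two facts follow from the definitions.

- If $j$ is not poor, two occupied subcubes of some cube are not adjacent. So we can choose $h_j(\alpha)\in Y_\alpha-Y_\alpha$ with $\ell_{j-1}\le|Ph_j(\alpha)|\le\sqrt q\,\ell_j$.
- If $j$ is full, it is not poor, and for every unit vector $e\in E$ there is $h\in Y_\alpha-Y_\alpha$ with $|Ph|\le\sqrt q\,\ell_j$ and $|h\cdot e|\ge\ell_{j-1}$. Indeed, a slab of thickness $\ell_{j-1}$ meets only $O_q(b^{q-1})$ of the subcubes.

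Say that $\alpha,\alpha'\in\mathcal A_\mu$ are *linked at level $j$* if there are $h\in Y_\alpha-Y_\alpha$ and $h'\in Y_{\alpha'}-Y_{\alpha'}$ with

$$\ell_{j-1}^2/2\le|Ph\cdot Ph'|\le q\ell_j^2.$$

For $G\ge64W^2$, this implies $\ell_{j-1}^2/4\le|h\cdot h'|\le2q\ell_j^2$. Put $\tau_j=1/(4q\ell_j^2)$. If $|\alpha-\alpha'|\le\tau_j$, then $|(\alpha-\alpha')h\cdot h'|\le1/2$, and (8) gives $|\alpha-\alpha'|\le32W\sigma/\ell_{j-1}^2=\tau_{j+1}$. Thus, for frequencies linked at level $j$,

$$|\alpha-\alpha'|\le\tau_j\ \Longrightarrow\ |\alpha-\alpha'|\le\tau_{j+1}.\tag{11}$$

Any two elements $\alpha,\alpha'$ of $\mathcal A_\mu$ are linked at every level $j$ with $k<j\le J-k$. To see this, note that among the $2k+1$ integers $|i|\le k$ there is one for which $j+i$ is full for $\alpha$ and $j-i$ is full for $\alpha'$. Take $h'=h_{j-i}(\alpha')$, and apply the second fact at level $j+i$ in the direction of $Ph'$.

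At most $2k$ levels remain. Partition the directions of $E$ into $C_q$ classes of angular diameter at most $\pi/3$. Define the *type* of $\alpha$ by recording, for each remaining level $j$, either that it is poor or the class of $Ph_j(\alpha)$. There are at most $(C_q+1)^{2k}$ types. Two frequencies of the same type are linked at every level that the type does not record as poor.

Cover the frequencies of one type by $O(b^2)$ sets of diameter at most $\tau_1$, and proceed through the levels $j=1,\dots,J$. At a level recorded as poor, split each set into $b^2$ sets of diameter at most $\tau_{j+1}$. At any other level, (11) shows that no splitting is needed. Since $\tau_{J+1}\le L^{-2}$,

$$|\mathcal A_\mu|\lesssim b^2\,(C_q+1)^{4q\ln\nu/\ln b}\;b^{2\ln\nu/\ln(b/2)}\,L^{-2}.$$

The total exponent of $\nu$ tends to 2 as $b\to\infty$. Fixing $b$ large proves (10).

*Step 3: conclusion.* Sum (10) over dyadic values of $\mu$, and use (6) and $|\Theta(-\alpha)|=|\Theta(\alpha)|$. This gives

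$$\int_{1/L\le|\alpha|\le1/G}|\Theta(\alpha)|\,d\alpha\lesssim\zeta L^{q-2},\qquad \zeta=\frac1G\sum_{1\le2^i\le2L}2^{i(2+\theta-q/2)}.\tag{12}$$

Here $\zeta=O(1/G)$ if $q\ge5$, and $\zeta=O(R^{-\varepsilon/2})$ if $q=4$.

Choose a Schwartz function $\varphi\ge0$ with $\varphi(0)>0$, $\int\varphi=1$ and $\hat\varphi$ supported in $[-1,1]$. Put $\psi(s)=a(s_0^2-s^2)\varphi(s)$, with $s_0$ large and $a>0$ such that $\int\psi=1$. Then $\hat\psi$ is supported in $[-1,1]$, and $\psi(s)\le0$ for $|s|\ge s_0$. Let $T$ be a large constant, put $G'=L^2/T^3$, and define

$$\Sigma=\frac1G\sum_z\omega(z)\psi\Big(\frac{Q(z)}G\Big),\qquad\Sigma'=\frac1{G'}\sum_z\omega(z)\varphi\Big(\frac{Q(z)}{G'}\Big).$$

Choose $s_1\in(0,1)$ such that $\varphi\ge\varphi(0)/2$ on $[-2s_1,2s_1]$. The part of $(y+E)\cap B(y,L/4)$ where $|Q|\le s_1G'$ has $q$-dimensional volume $\gtrsim L^{q-2}G'$. Rounding its points to $\mathbb Z^d$ produces $\gtrsim L^{q-2}G'$ distinct points with $\omega=1$, and changes $Q$ by $O(R)=o(G')$. Hence $\Sigma'\gtrsim L^{q-2}$ for large $R$, with a constant independent of $T$.

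By Fourier inversion,

$$\Sigma-\Sigma'=\int_{|\alpha|\le1/G}\big(\hat\psi(G\alpha)-\hat\varphi(G'\alpha)\big)\Theta(\alpha)\,d\alpha.$$

For $|\alpha|\le T/L^2$ the bracket is $O(T^{-2})$, so this range contributes $O(L^{q-2}/T)$. By (9), the range $T/L^2\le|\alpha|\le1/L$ also contributes $O(L^{q-2}/T)$. With (12) we obtain

$$|\Sigma-\Sigma'|\lesssim(T^{-1}+\zeta)L^{q-2}.$$

Choose $T$ large, then $G$ large if $q\ge5$, and then $R$ large. We get $\Sigma>0$, so some $z\in\mathbb Z^d$ has $\omega(z)>0$ and $|Q(z)|<s_0G$. ∎

## 3 Applications to the pixelization models

Divide $[0,1]^d$ into $n$ pixels of side $c=n^{-1/d}$, where $1/c$ is a large integer.

### 3.1 Gauss pixelization: upper bounds

The *image* of $S$ is $S\cap c(\mathbb Z+\frac12)^d$. Let $e_q(n)$ be the supremum of $d_h(\mathcal M(S_1),\mathcal M(S_2))$ over the pairs in $\mathcal S_q$ with the same image. Every estimator has worst-case error at least $e_q(n)/2$ on $\mathcal S_q$.

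Given the image of a regular set, take the largest $\hat q$ such that some member of $\mathcal S_{\hat q}$ has this image, and let $\hat S$ be such a member. The classes are nested. Hence $\mathcal M(\hat S)$ has error at most $e_q(n)$ on $\mathcal S_q$, for every $q$ simultaneously.

**Corollary 1.** *For $1\le q\le d$ and every $\varepsilon>0$,*

$$e_q(n)\lesssim\begin{cases}n^{-1/d}&q=1,\\ n^{-3/(2d)}&q=2,3,\\ n^{-2/d+\varepsilon}&q=4,\\ n^{-2/d}&q\ge5.\end{cases}$$

*Proof.* Let $S_1,S_2\in\mathcal S_q$ have the same image, so that $S_1\triangle S_2$ contains no pixel center. Theorem 1(b) gives $\delta\le\sqrt d\,c$. For $q\ge2$, Theorem 1(c) therefore applies.

Rescale by $1/c$ and use Theorem 2. If $\delta\ge C'c^2g_q(1/c)$ with $C'$ large, the region in Theorem 1(c) contains a pixel center, a contradiction. Hence $\delta\lesssim c^2g_q(1/c)$. In all cases Theorem 1(a) concludes the proof. ∎

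### 3.2 Gauss pixelization: lower bounds

All our examples are tubes. Let $M$ be compact and nowhere dense, with reach greater than $3r_0$. Let $r\in[r_0,2r_0]$ and suppose that $S=\{z:d(z,M)\le r\}$ lies in $[0,1]^d$. By [8, Theorem 4.8], the distance to $M$ grows at unit speed along every normal segment up to length $3r_0$. It follows that $\rho=r-d(\cdot,M)$ on $S$ and that both rolling conditions hold. Moreover $\mathcal M(S)=M$, with constant radius $r$, so $S$ is regular.

For $q<d$, write $z=(z',z'')\in\mathbb R^{d-q}\times\mathbb R^q$. Let $a$ be within $O(c)$ of the center of the cube, and let $\mathbf e$ be the last coordinate vector. Put

$$M=\bar B(a',r_0)\times\{a''\},\qquad\tilde M=\big\{z+\delta\chi(|z'-a'|/h)\,\mathbf e:z\in M\big\},$$

where $h\le r_0/2$ and $\delta\le\eta_0h^2$. If $\eta_0$ is a small constant, $\tilde M$ is the image of a convex set under a map that is $C^2$-close to the identity. Its reach then exceeds $3r_0$ by [8, Theorem 4.19].

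The tubes $S,\tilde S$ of radius $r$ around $M,\tilde M$ belong to $\mathcal S_q$, and their axes are at distance $\delta$. They also satisfy

$$S\triangle\tilde S\subset\big\{z:|z'-a'|\le h,\ \big||z''-a''|-r\big|\le\delta\big\}.\tag{13}$$

Indeed, the distances to $M$ and $\tilde M$ differ by at most $\delta$. If $z\in S\cup\tilde S$ and $|z'-a'|>h$, they are equal, because the normal segment from $M$ to $z$ is also normal to $\tilde M$. For $q=d=2$ we take instead $M=\{a\}$ and $\tilde M=\{a+\delta\mathbf e\}$, and (13) holds without its first condition.

**Proposition 1.** *For large $n$:*

*(a) $e_1(n)\gtrsim n^{-1/d}$;*

*(b) $e_q(n)\gtrsim n^{-2/d}$ for every $q<d$;*

*(c) $e_2(n)\gtrsim n^{-2/d}\ln n$. Moreover, if $e_2(n)=o(n^{-3/(2d)})$, then the gaps between consecutive sums of two squares near $X$ are $o(X^{1/4})$.*

The Bambah–Chowla bound for these gaps is $O(X^{1/4})$ [3]. To our knowledge its order has not been improved.

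*Proof.* In each case we arrange that the right-hand side of (13) contains no pixel center.

(a) Take $a_d,r\in c\mathbb Z$, $h=r_0/2$ and $\delta=c/4$.

(b) Take $a_1\in c\mathbb Z$, $h=c/3$ and $\delta=\eta_0h^2$.

(c) Suppose that an interval $(X-k,X+k)\subset[(r_0/c)^2,(2r_0/c)^2]$ contains no sum of two squares. Then $k\lesssim1/c$. Let $a$ be a pixel center, and take $r=c\sqrt X$, $h=r_0/2$ and $\delta=kc^2$. A pixel center $z$ in the set (13) would give a sum of two squares, $|z''-a''|^2/c^2$, within $k(2r+\delta)<k$ of $X$. Therefore

$$e_2(n)\ge kc^2.$$

This proves the second assertion.

For the first, we recall the construction of Richards [15]. Let $\Pi$ be the product, over the primes $p\le4m$ with $p\equiv3\pmod4$, of the least power of $p$ exceeding $4m$. Chebyshev's estimate gives $\Pi\le e^{O(m)}$. Suppose $4y\equiv-1\pmod\Pi$ and $1\le j\le m$. Some prime $p\equiv3\pmod4$ divides $4j-1$ to an odd exact power. It divides $y+j$ to the same power, so $y+j$ is not a sum of two squares. Taking $m$ to be a small multiple of $\ln n$, we can place $y,\dots,y+m+1$ in the required range. This gives $k\gtrsim\ln n$. ∎

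**Remark.** Bound (a) does not depend on having faces aligned with the grid. Let $S\subset(0,1)^d$ be a spherical shell with radii $3r_0$ and $5r_0$ and any fixed center $a$. Choose $s\in[0,c/r_0]$ such that both $a_d+3r_0(1-s)$ and $a_d+5r_0(1-s)$ are at least $c/5$ from $c(\mathbb Z+\frac12)$. This is possible because each condition excludes two fifths of the interval.

Move the point $a+4r_0w$ of the axis radially by $\eta c\,\chi(5(1-w_d-s)/c)$. On the support of this perturbation $|\nabla_{\mathbb S}w_d|^2\lesssim c$, so its $C^2$ norm is $O(\eta)$. For small $\eta$, the new tube of radius $r_0$ is regular. It differs from $S$ only at heights within $(r_0+\eta)c<c/5$ of the two chosen heights. The images therefore coincide, while the axes are $\eta c$ apart.

### 3.3 Random pixelizations

Two random models also appear in [1]. In *Type 1*, pixels contained in $S$ are black, pixels disjoint from $S$ are white, and the others are decided by fair coins. In *Type 2*, a pixel is black with probability equal to the fraction of its volume covered by $S$. We take the pixels to be independent. Neither model allows the rate $n^{-2/d}$ uniformly over regular sets.

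**Proposition 2.** *For every estimator of the medial axis, the supremum over regular sets of the expected Hausdorff error is $\gtrsim n^{-1/d}$ in Type 1, and $\gtrsim n^{-\frac2d\cdot\frac{d+1}{d+3}}$ in Type 2.*

*Proof.* Use the tubes of Section 3.2 with $q=1$, $a_d\in c(\mathbb Z+\frac12)$, $r\in c\mathbb Z$, $h\ge c$ and $\delta\le c/4$. By (13), only $O((h/c)^{d-1})$ pixels meet $S\triangle\tilde S$. The set $S$ covers exactly half of each of them, and $\tilde S$ covers a fraction within $\delta/c$ of one half.

In Type 1 the two images have the same law, and we take $h=r_0/2$ and $\delta=c/4$.

In Type 2 the Kullback–Leibler divergence between the two laws is $O((h/c)^{d-1}(\delta/c)^2)$. It is bounded for $h=c^{(d+1)/(d+3)}$ and $\delta=\eta_0h^2$.

In both cases, Le Cam's two-point bound shows that the expected error is $\gtrsim\delta$ for one of the two tubes. ∎

## References

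[1] C. Aaron. Stable medial-axis estimation under regularity conditions. Preprint hal-01558392v1, 2017.

[2] C. Aaron. Convergence rate for the λ-medial-axis estimation under regularity conditions. *Electronic Journal of Statistics*, 13:2686–2716, 2019.

[3] R. P. Bambah and S. Chowla. On numbers which can be expressed as a sum of two squares. *Proc. Nat. Inst. Sci. India*, 13:101–103, 1947.

[4] V. Bentkus and F. Götze. On the lattice point problem for ellipsoids. *Acta Arithmetica*, 80:101–125, 1997.

[5] A. Białożyt. The tangent cone, the dimension and the frontier of a medial axis. arXiv:2003.10436, 2020.

[6] H. Blum. A transformation for extracting new descriptors of shape. In *Models for the Perception of Speech and Visual Form*, pages 362–380, 1967.

[7] F. Chazal and A. Lieutier. The "λ-medial axis". *Graphical Models*, 67:304–331, 2005.

[8] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 93:418–491, 1959.

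[9] F. Götze. Lattice point problems and values of quadratic forms. *Inventiones Mathematicae*, 157:195–226, 2004.

[10] R. Kannan and L. Lovász. Covering minima and lattice-point-free convex bodies. *Annals of Mathematics*, 128:577–602, 1988.

[11] D. Kleinbock and G. Margulis. Flows on homogeneous spaces and Diophantine approximation on manifolds. *Annals of Mathematics*, 148:339–360, 1998.

[12] R. Klette and J. Žunić. Multigrid convergence of calculated features in image analysis. *Journal of Mathematical Imaging and Vision*, 13:173–191, 2000.

[13] A. Lieutier and M. Wintraecken. Hausdorff and Gromov–Hausdorff stable subsets of the medial axis. arXiv:2303.04014, 2023.

[14] F. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Mathematical Journal*, 5:663–717, 1994.

[15] I. Richards. On the gaps between numbers which are sums of two squares. *Advances in Mathematics*, 46:1–2, 1982.

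[16] O. Sargent. Values of quadratic forms on quasicrystals and a related problem. arXiv:1711.00411, 2017.
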